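# A short proof that the least trimmed squares line can be computed in O(n² log n) time and linear storage

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hössjer (1995) showed that a least trimmed squares estimate in simple linear regression, with or without intercept, can be found with $O(n^2\log n)$ exact arithmetic operations and $O(n)$ storage. We give a short, self-contained proof. The observations are kept in a list, and the two neighbours with the smallest slope are exchanged repeatedly. Correctness follows from inspecting the list at a single moment, so the order in which the residual lines cross is never analysed. One algorithm covers both models and all data sets. Repeated points, collinear points and equal slopes need no special treatment.

**Keywords:** Adjacent exchange; Exact algorithm; Least trimmed squares estimator; Partial sums; Simple linear regression

## 1. Introduction

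Suppose that a line is to be fitted to the points $(x_1,y_1),\dots,(x_n,y_n)$, $n\ge 2$, under the model

$$y_i=\alpha+\beta x_i+e_i,\qquad i=1,\dots,n. \tag{1.1}$$

The parameter $\theta=(\alpha,\beta)$ ranges over $\Theta=\mathbb R^2$ if there is an intercept, and over $\Theta=\{0\}\times\mathbb R$ if there is none. Write $r_i(\theta)=y_i-\alpha-\beta x_i$ for the residuals. Fix an integer $h$ with $1\le h\le n$, and call a set $H$ of $h$ indices an *$h$-sample*. Put

$$Q_H(\theta)=\sum_{i\in H}r_i(\theta)^2,\qquad D(\theta)=\min_{|H|=h}Q_H(\theta). \tag{1.2}$$

Thus $D$ is the sum of the $h$ smallest squared residuals. A *least trimmed squares* (LTS) estimate is a minimizer of $D$ over $\Theta$ (Rousseeuw, 1984). One exists, because each of the finitely many least squares (LS) criteria $Q_H$ attains its minimum. The main result of Hössjer (1995) is the following theorem, stated here without his assumption that the points are distinct.

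**Theorem.** *For arbitrary real data and any $1\le h\le n$, with or without intercept, an LTS-estimate can be computed with $O(n^2\log n)$ operations and $O(n)$ storage.*

As in that paper, arithmetic operations and comparisons are exact and have unit cost, and a real number takes one unit of storage.

Hössjer's proof follows the order of the lines $\beta\mapsto y_i-\beta x_i$ through all their crossings. At each crossing value it identifies the groups of concurrent lines, reverses each group, and corrects the sums of the affected $h$-samples. The model without intercept is treated through a second family of curves, $\beta\mapsto|y_i-\beta x_i|$.

Sweeps of this kind had been used for least median of squares by Souvaine and Steele (1987) and, in a faster topological form, by Edelsbrunner and Souvaine (1990). Li (2005) computed the LTS line under constraints. Mount et al. (2014) lowered the time for the LTS line to $O(n^2)$ by means of topological sweep; we do not reprove that sharper bound. For exact methods in multiple regression, see Klouda (2015) and the review in Meng, Gómez and Mazumder (2026).

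The components of our algorithm are known. Encoding a planar point set by adjacent exchanges is classical (Goodman and Pollack, 1980), and for data in general position our exchanges are those of the usual sweep. The use of consecutive residuals comes from the location algorithm of Rousseeuw and Leroy (1987, Chapter 4). Hössjer already stores only the slopes between neighbours and obtains each LS fit from five sums.

What we contribute is the argument. We do not show that the algorithm tracks the crossings correctly. We fix the unknown optimal slope, look at the first moment when no available exchange has a smaller slope, and check that the residuals are then sorted. This check is indifferent to ties and to the value of the intercept, so the degenerate cases and the second model need no further work.

Section 2 describes the exchanges, and Section 3 completes the proof of the theorem. No outside result is used. Section 4, which is not needed for the theorem, applies the same argument when only the slopes are inexact. Section 5 compares the proofs and discusses their scope.

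## 2. Exchanges of neighbours

Number the points by increasing $x$, and by increasing $y$ when the $x$-values agree. Identical points may come in any order. Define

$$s(i,j)=\begin{cases}\dfrac{y_j-y_i}{x_j-x_i}, & x_i<x_j,\\[2mm] \infty, & \text{otherwise.}\end{cases}$$

For $i<j$ and every $\theta=(\alpha,\beta)$,

$$r_j(\theta)<r_i(\theta)\iff s(i,j)<\beta. \tag{2.1}$$

Indeed, both sides are false if $x_i=x_j$, and if $x_i<x_j$ then

$$r_j(\theta)-r_i(\theta)=(x_j-x_i)\,(s(i,j)-\beta). \tag{2.2}$$

A *list* is a permutation $\tau=(\tau_1,\dots,\tau_n)$ of the indices. Its *keys* are $t_k=s(\tau_k,\tau_{k+1})$, $1\le k<n$.

**Exchange rule.** Start from the list $(1,\dots,n)$. As long as some key is finite, choose any $k$ for which $t_k$ is smallest, and exchange $\tau_k$ and $\tau_{k+1}$.

**Proposition 1.** *The rule stops after at most $\binom n2$ exchanges. For every $\theta$, one of the lists visited, counting the first and the last, satisfies*

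$$r_{\tau_1}(\theta)\le\dots\le r_{\tau_n}(\theta). \tag{2.3}$$

**Proof.** If $t_k$ is finite, then $\tau_k<\tau_{k+1}$. Each exchange therefore increases the number of inversions by one, which gives the bound.

Given $\theta=(\alpha,\beta)$, consider the first list whose keys are all at least $\beta$. It exists, since the keys of the last list are infinite. Every exchange made before this list had a key less than $\beta$.

Let $i<j$ be neighbours in this list. If $i$ stands first, then $s(i,j)$ is a key, so $s(i,j)\ge\beta$ and (2.1) gives $r_i(\theta)\le r_j(\theta)$. If $j$ stands first, then $i$ and $j$ have been exchanged with each other, so $s(i,j)<\beta$ and (2.1) gives $r_j(\theta)<r_i(\theta)$. All neighbours are thus in order, which is (2.3). □

## 3. Simple linear regression with or without intercept

### 3.1. Minimizing h-samples

For an $h$-sample $H$, let $\hat\theta_H$ be any minimizer of $Q_H$ over $\Theta$, and put $q(H)=Q_H(\hat\theta_H)$. The *blocks* of a list $\tau$ are the $h$-samples

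$$B_m=\{\tau_{m+1},\dots,\tau_{m+h}\},\qquad 0\le m\le n-h.$$

**Proposition 2.** *Among all blocks of all lists visited by the exchange rule, let $H$ have the smallest value of $q$. Then $\hat\theta_H$ is an LTS-estimate.*

**Proof.** Let $\theta^*$ minimize $D$, and take a visited list that satisfies (2.3) for $\theta^*$. A monotone sequence has a term of largest absolute value at one of its ends. Deleting such an end term $n-h$ times leaves a block $B$ with $Q_B(\theta^*)=D(\theta^*)$. Hence

$$D(\hat\theta_H)\le q(H)\le q(B)\le Q_B(\theta^*)=D(\theta^*).\qquad\square$$

### 3.2. The algorithm

Put $z_i=(x_i,y_i,x_i^2,x_iy_i,y_i^2)$. Along with the list we store the partial sums

$$T_0=0,\qquad T_k=T_{k-1}+z_{\tau_k},\quad 1\le k\le n.$$

The five sums over $B_m$ are then $(S_x,S_y,S_{xx},S_{xy},S_{yy})=T_{m+h}-T_m$. Let $(u,v)=(S_x/h,S_y/h)$ if there is an intercept, and $(u,v)=(0,0)$ otherwise. The usual LS formulas give $\hat\theta_{B_m}=(\hat\alpha,\hat\beta)$ and $q(B_m)$:

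$$\hat\beta=\frac{S_{xy}-huv}{S_{xx}-hu^2},\qquad \hat\alpha=v-\hat\beta u,\qquad q(B_m)=S_{yy}-hv^2-\hat\beta\,(S_{xy}-huv). \tag{3.1}$$

If the denominator vanishes, every $x_i$ in the block equals $u$. All slopes are then optimal, and we take $\hat\beta=0$.

To *examine* $B_m$ means to evaluate (3.1) and to retain the fit if its value of $q$ is the smallest so far. Blocks and keys whose subscripts are out of range are skipped.

**Algorithm.**

1. Sort the points as in Section 2 and put $\tau=(1,\dots,n)$. Compute all keys and partial sums, and examine all blocks.
2. **While** the smallest key $t_k$ is finite **do**
   - exchange $\tau_k$ and $\tau_{k+1}$;
   - put $T_k:=T_{k-1}+z_{\tau_k}$ and recompute $t_{k-1},t_k,t_{k+1}$;
   - examine $B_{k-h}$ and $B_k$.
3. Return the retained fit.

**Proof of the Theorem.** An exchange at positions $k,k+1$ can change only the partial sum $T_k$, the keys $t_{k-1},t_k,t_{k+1}$, and the blocks $B_{k-h}$ and $B_k$. The algorithm therefore follows the exchange rule and examines every block of every visited list. By Proposition 2 it returns an LTS-estimate.

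To find the smallest key, place the $n-1$ keys at the leaves of a fixed binary tree of depth $O(\log n)$. Each node records the position of a smallest key below it, found by comparing the records of its two children. The root supplies $k$. When a key changes, only the nodes above it are recomputed.

Step 1 thus costs $O(n\log n)$ operations, and each of the at most $\binom n2$ passes through Step 2 costs $O(\log n)$. The data, the list, the partial sums and the tree occupy $O(n)$ storage. □

### 3.3. A numerical example

Take $h=4$ and the points $(0,0),(1,1),(1,1),(1,3),(2,2)$, numbered in this order. Two of them coincide, three share an $x$-value, and four are collinear. If the leftmost smallest key is always chosen, the lists are as follows, with the key of each exchange above its arrow:

$$12345\xrightarrow{-1}12354\xrightarrow{1}21354\xrightarrow{1}23154\xrightarrow{1}23514\xrightarrow{1}25314\xrightarrow{1}52314\xrightarrow{3}52341.$$

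For $\theta=(0,1)$, the proof of Proposition 1 selects the list $12354$, with residuals $0,0,0,0,2$. Its first block gives the LTS line $y=x$ in both models. The four collinear points are then rearranged by five ordinary exchanges, without ever being recognized as a group.

## 4. Inexact slopes

Hössjer (1995, Section 7) warns that one wrongly ordered crossing can derail his recursion. His remedies are exact rational arithmetic, or checks that raise the cost to $O(n^3)$. The proof of Proposition 1 needs no consistency between the slopes of different pairs, so it also gives an error bound. For earlier work on sorting moving points when events are processed out of order, see Abam et al. (2006).

**Proposition 3.** *Replace each finite $s(i,j)$ by a real number within $\delta$ of it, and keep all other calculations exact. The time and storage bounds are unchanged, and the returned fit $\hat\theta$ satisfies*

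$$\sqrt{D(\hat\theta)}\le\sqrt{\min_\Theta D}+(n-1)\sqrt h\,(x_n-x_1)\,\delta .$$

**Proof.** The count of exchanges and their cost do not depend on the values of the finite keys. Let $\theta^*=(\alpha^*,\beta^*)$ minimize $D$. Write $r_i=r_i(\theta^*)$ and $\eta=(x_n-x_1)\delta$, and consider the first list whose perturbed keys are all at least $\beta^*$.

Neighbours with equal $x$-values have never been exchanged with each other, so their residuals are in order. For other neighbours $i<j$, the argument of Proposition 1 gives $s(i,j)\ge\beta^*-\delta$ if $i$ stands first, and $s(i,j)<\beta^*+\delta$ if $j$ does. By (2.2), $r_{\tau_{k+1}}\ge r_{\tau_k}-\eta$ for every $k$. The numbers

$$\rho_{\tau_k}=r_{\tau_k}+\Big(k-\frac{n+1}2\Big)\eta$$

are therefore nondecreasing in $k$, so some block $B$ carries the $h$ smallest of the $|\rho_i|$.

Let $\|\cdot\|_H$ be the Euclidean norm of the coordinates in $H$. For every $h$-sample $H$ we have $\|\rho-r\|_H\le c$, where $c=\sqrt h\,(n-1)\eta/2$. Choose $H$ with $Q_H(\theta^*)=D(\theta^*)$. Since $B$ is examined,

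$$\sqrt{D(\hat\theta)}\le\sqrt{q(B)}\le\|r\|_B\le\|\rho\|_B+c\le\|\rho\|_H+c\le\|r\|_H+2c.\qquad\square$$

## 5. Concluding remarks

The usual sweep proof maintains that the list is the true order of the residuals between consecutive crossing values. It shows that the next crossing involves neighbours in the list, and it must exclude or resolve simultaneous crossings. A topological sweep needs, in addition, a structure for finding admissible crossings and an amortized bound on its cost. For the theorem above, Proposition 1 replaces all of this. We did not even need to show that the keys of successive exchanges are nondecreasing.

Two further parts of Hössjer's proof drop out. Since every step is a single exchange, the nested updates over groups of concurrent lines, and the count of their total cost, reduce to one assignment to $T_k$. Since Proposition 2 uses signed residuals and never adjusts the intercept, the absolute dual plot and its separate algorithm are not needed.

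Proposition 2 uses only that $Q_H$ attains its minimum on $\Theta$ and is a fixed symmetric function of the $h$ absolute residuals, nondecreasing in each. For any such criterion and any such $\Theta\subseteq\mathbb R^2$, it is enough to fit the examined blocks, of which there are at most $n-h+1+2\binom n2\le n^2$. This covers the least quantile of squares and rank-based estimators in Hössjer (1995, Section 7), although the cost of fitting one block is then no longer given by (3.1).

We make no claim for nonlinear regression. Hössjer (1995, Section 6) proposes to fit blocks of the ordered values $y_i-g(0,\beta,x_i)$ when the regression function $g(\alpha,\beta,x)$ is strictly monotone in $\alpha$. That extension needs a further hypothesis. Take

$$g(\alpha,\beta,x)=\alpha(1+x^2)+\beta x,\qquad h=3,$$

and the points $(-1,2),(0,1),(1,2),(0,\tfrac32)$. Only the first three can be fitted exactly, so the unique LTS-estimate is $(1,0)$. The values to be ordered are $2+\beta,\ 1,\ 2-\beta,\ \tfrac32$. The last is never the smallest or the largest, so every block contains the fourth point. At $(1,0)$ that point has the only nonzero residual, and a small increase in $\alpha$ lowers the block's sum of squares. Hence no block has $(1,0)$ as its LS-estimate.

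## References

Abam, M.A., P.K. Agarwal, M. de Berg and H. Yu, Out-of-order event processing in kinetic data structures, in: *Algorithms – ESA 2006*, Lecture Notes in Computer Science 4168 (Springer, Berlin, 2006).

Edelsbrunner, H. and D.L. Souvaine, Computing least median of squares regression lines and guided topological sweep, *J. Amer. Statist. Assoc.* **85** (1990) 115–119.

Goodman, J.E. and R. Pollack, On the combinatorial classification of nondegenerate configurations in the plane, *J. Combin. Theory Ser. A* **29** (1980) 220–235.

Hössjer, O., Exact computation of the least trimmed squares estimate in simple linear regression, *Comput. Statist. Data Anal.* **19** (1995) 265–282.

Klouda, K., An exact polynomial time algorithm for computing the least trimmed squares estimate, *Comput. Statist. Data Anal.* **84** (2015) 27–40.

Li, L.M., An algorithm for computing exact least-trimmed squares estimate of simple linear regression with constraints, *Comput. Statist. Data Anal.* **48** (2005) 717–734.

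Meng, X., A. Gómez and R. Mazumder, Computation of least trimmed squares: a branch-and-bound framework with hyperplane arrangement enhancements, arXiv:2604.11584 (2026).

Mount, D.M., N.S. Netanyahu, C.D. Piatko, R. Silverman and A.Y. Wu, On the least trimmed squares estimator, *Algorithmica* **69** (2014) 148–183.

Rousseeuw, P.J., Least median of squares regression, *J. Amer. Statist. Assoc.* **79** (1984) 871–880.

Rousseeuw, P.J. and A.M. Leroy, *Robust regression and outlier detection* (Wiley, New York, 1987).

Souvaine, D.L. and J.M. Steele, Time- and space-efficient algorithms for least median of squares regression, *J. Amer. Statist. Assoc.* **82** (1987) 794–801.
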